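\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theo}{\textsc{Theorem}}[section]
\newtheorem{prop}{\textsc{Proposition}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1:}\ }{\hfill$\square$\par\medskip}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{Equivalence of extremes of smooth random fields: a map colouring approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_n$ be the pointwise maximum of $n$ independent copies of a positive random field on a compact connected manifold $T$, and let $M$ be the maximum of the limiting Poisson process of functions. We ask when the laws of $M_n$ and $M$ have the same null sets. We work with $C^2$ fields that satisfy quasi-invariance and quasi-independence conditions, and with an exponent measure equivalent to the law of one field. This covers log-normal Mat\'ern fields of smoothness greater than $2$ and their Brown--Resnick limits. We prove that the two laws are equivalent if and only if $n$ is at least the chromatic number of $T$. The threshold is $2$ for an interval, $3$ for a circle, $4$ for a square or a two-dimensional sphere, and infinite in dimension three or more. Below the threshold, we identify the Lebesgue decomposition. The partial maxima process is treated as well. Under the same assumptions, the limiting order statistics have equivalent laws from rank $2$ onwards on an interval and from rank $3$ onwards on a circle, whereas no two ranks have equivalent laws in dimension two or more.
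\end{abstract}

\noindent{\bf Key words:} max-stable process; superextremal process; order statistics; equivalence of measures; Brown--Resnick process; four colour theorem.\\
{\bf AMS Subject classification. Primary:} 60G70 \ {\bf Secondary:} 60G30, 60G60, 05C15

\section{Introduction}

Since the work of Brown and Resnick \cite{BR}, de Haan \cite{dH} and Gin\'e, Hahn and Vatan \cite{GHV}, limits of maxima of independent processes have been described as upper envelopes of Poisson processes of functions. For Gaussian samples, the limits were identified by Kabluchko, Schlather and de Haan \cite{KSH} and Kabluchko \cite{K}, and they are now standard models for spatial extremes.

Dombry and Eyi-Minko \cite{DE11} treat all the upper order statistics at once. Let $X_{1n},X_{2n},\ldots$ be independent copies of a non-negative continuous process $X_n$ on a compact space $T$. Write
\[
M_n^r(t)=\text{the $r$-th largest of }X_{1n}(t),\ldots,X_{nn}(t),\qquad t\in T.
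\]
They show that if $n\bbP[X_n\in\cdot\,]$ converges, away from the zero function, to a measure $\nu$ on continuous functions, then $M_n^r$ converges weakly to
\[
M^r(t)=\text{the $r$-th largest of }\{Y_i(t),\ i\geq1\},\qquad t\in T,
\]
where $\sum_i\delta_{Y_i}$ is a Poisson process with intensity $\nu$. We set $M_n=M_n^1$ and $M=M^1$.

The field $M_n^r$ depends on two integers, and we ask how much of them is left in one sample path. Can a path of $M$ prove that it is not the maximum of $n$ fields? Can a path of $M^{r+1}$ prove that it is not a path of $M^r$? These are questions on the null sets of the laws. For non-degenerate log-normal fields observed at finitely many sites, all the laws have positive densities and nothing can be proved. When the whole path is observed, one might expect the opposite: the number of functions $Y_i$ that contribute to $M$ is unbounded, and each change of function leaves a visible crease.

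The answer turns out to be topological. Let $T$ be a compact connected manifold of dimension $d$, or a cube, and let $\chi(T)$ be the supremum of the chromatic numbers of the finite simple graphs that can be drawn in $T$ without crossings. Our assumptions, (A1)--(A4) below, require $C^2$ paths and exclude rigid fields such as analytic ones. They hold for Brown--Resnick fields built on Mat\'ern fields of smoothness greater than $2$. Writing $\sim$ for equivalence of laws, we prove under these assumptions that
\begin{align}
M_n\sim M\quad&\Longleftrightarrow\quad n\geq\chi(T),\label{eq:intro1}\\
M^r\sim M^{r+1}\quad&\Longleftrightarrow\quad d=1\ \text{ and }\ r\geq\chi(T).\label{eq:intro2}
\end{align}
Thus such a Brown--Resnick field on the square has exactly the same almost sure properties as the maximum of four log-normal fields, and three fields are not enough. The proof of \eqref{eq:intro1} does not use the value of $\chi(T)$, so the statement $M_4\sim M$ on the square is equivalent to the four colour theorem. There is no such bound for the rank on a surface, because the pieces of a lower order statistic can cross one another.

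The closest earlier work concerns the functions that realize the maximum. Dombry and Eyi-Minko \cite{DE13} determine the law of these extremal functions and of the partition that they induce on a finite set of sites. Dombry and Kabluchko \cite{DK} study the corresponding tessellation of the index space. The cells used below are the connected components of their cells. A path reveals these components, but it rules out none of the ways of grouping them that keep neighbours apart. Fine properties of a single Brown--Resnick path are studied by Robert \cite{Rob} through power variations, and $M_n$ is compared with $M$ in total variation, at finitely many sites, by Falk, Padoan and Rizzelli \cite{FPR}. The idea of using the four colour theorem to describe many planar regions with few functions appears in image segmentation, see Vese and Chan \cite{VC}. We know of no earlier criterion for the equivalences \eqref{eq:intro1} and \eqref{eq:intro2}.

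Section 2 states the assumptions and proves a lemma that moves pieces of paths from one field to another. Section 3 deals with maxima and partial maxima, and Section 4 with further order statistics. In Section 5 we check the assumptions in the Gaussian case, and show that two terms also suffice for the original process of Brown and Resnick. Rough fields in dimension $d\geq2$, such as those with variogram $|t|^\alpha$, $\alpha<2$, are not covered.

\section{Preliminaries on absolute continuity and transversality}

\subsection{Assumptions and reduction to finite samples}

Throughout, $T$ is the cube $[0,1]^d$ or a compact connected smooth Riemannian manifold of dimension $d\geq1$, possibly with boundary. Open sets and interiors are relative to $T$. An \emph{inner point} is a point outside the boundary of $T$. Differentiable functions on $T$ are understood to extend across the boundary. Let $\bbC$ be the space of real continuous functions on $T$, with the uniform norm. Applied to random elements, the symbols $\ll$ and $\sim$ refer to their laws.

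Let $Z$ be a random element of $\bbC$ with law $\gamma$, and let $\gamma_K$ be the law of its restriction $Z|_K$. We use the following assumptions.
\begin{itemize}
\item[(A1)] Almost surely, $Z\in C^2(T)$.
\item[(A2)] $Z+\phi\sim Z$ for every $\phi\in C^\infty(T)$.
\item[(A3)] For disjoint compact sets $K,L\subset T$, the law of $(Z|_K,Z|_L)$ is equivalent to $\gamma_K\otimes\gamma_L$.
\item[(A4)] The measure $\nu$ and the law of each $X_n$ are equivalent to the law of $e^Z$. Moreover, $\nu$ is infinite and $\nu\{\|y\|>\varepsilon\}<\infty$ for all $\varepsilon>0$.
\end{itemize}
The convergence of $M_n$ to $M$ is not needed in the proofs.

For $f=(f_1,\ldots,f_N)\in\bbC^N$ and $r\leq N$, let $\theta_r(f)$ be the pointwise $r$-th largest of the $f_i$. The map $\theta_r:\bbC^N\to\bbC$ is continuous. We denote by $\mu_N^r$ the image of the product measure $\gamma^N$ under $\theta_r$. The indices $1,\ldots,N$ are called \emph{labels}.

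\begin{lemma}\label{lem:mix}
Under (A4), the law of $\log M_n^r$ is equivalent to $\mu_n^r$ for $n\geq r$, and the law of $\log M^r$ is equivalent to $\sum_{N\geq r}2^{-N}\mu_N^r$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:mix}}
The first claim holds because equivalence is preserved by finite products and by measurable maps.

The Poisson process has infinitely many atoms, all positive and continuous, so $\inf_T M^r>0$ almost surely. For $k$ large enough, $M^r$ is therefore the $r$-th largest of the finitely many atoms of norm greater than $1/k$. For fixed $k$ and given their number, these atoms are i.i.d., and their logarithms have a law absolutely continuous with respect to $\gamma$. Hence a Borel set that is null for every $\mu_N^r$ is null for $\log M^r$.

Conversely, suppose that $\mu_N^r(A)>0$. For some $\varepsilon>0$, the set of $f\in\theta_r^{-1}(A)$ whose components all exceed $\log\varepsilon$ on $T$ has positive $\gamma^N$-measure. With positive probability, exactly $N$ atoms have norm greater than $\varepsilon$ and their logarithms form such a family. On this event, $\log M^r\in A$.
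\end{pf}

\subsection{Exchange of labels}

Let $K_1,\ldots,K_p$ be non-empty compact subsets of $T$, called \emph{patches}. A map $a:\{1,\ldots,p\}\to\{1,\ldots,N\}$ is a \emph{proper labelling} if patches with the same label are disjoint. It defines a restriction operator
\[
R_af=\big(f_{a(\alpha)}|_{K_\alpha}\big)_{1\leq\alpha\leq p},\qquad f\in\bbC^N.
\]

\begin{lemma}\label{lem:exchange}
Assume (A2) and (A3). Let $a$ and $b$ be proper labellings of the same patches, with values in $\{1,\ldots,N\}$ and $\{1,\ldots,n\}$. Let $s\leq N$ and $r\leq n$, and let $U\subset\bbC^N$ and $V\subset\bbC^n$ be open sets such that:
\begin{enumerate}[i)]
\item for every $f\in U$, there is $h\in V$ with $R_bh=R_af$;
\item if $f\in U$, $h\in V$ and $R_bh=R_af$, then $\theta_r(h)=\theta_s(f)$.
\end{enumerate}
Then $\mu_n^r(A)=0$ implies $\gamma^N(U\cap\theta_s^{-1}(A))=0$, for every Borel set $A$.
\end{lemma}

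\begin{pf}{Lemma \ref{lem:exchange}}
By (A3) and induction on the number of patches carrying each label, the images of $\gamma^N$ under $R_a$ and of $\gamma^n$ under $R_b$ are both equivalent to $\bigotimes_\alpha\gamma_{K_\alpha}$. So they are equivalent to each other.

A continuous function vanishing on a compact set is a uniform limit of smooth functions vanishing on that set. Hence $\ker R_b$ has a countable dense subset $\mathcal D$ made of smooth families.

Let $\mu_n^r(A)=0$, let $U'$ be a compact subset of $U\cap\theta_s^{-1}(A)$, and put $B=R_a(U')$. Suppose that $R_bh=R_af$ with $h\in\bbC^n$ and $f\in U'$. By i), the affine space $h+\ker R_b$ meets the open set $V$, so $h+\phi\in V$ for some $\phi\in\mathcal D$. By ii), $\theta_r(h+\phi)=\theta_s(f)\in A$. Thus
\[
R_b^{-1}(B)\subset\bigcup_{\phi\in\mathcal D}\big(\theta_r^{-1}(A)-\phi\big).
\]
The right-hand side is $\gamma^n$-null by (A2). It follows that $\gamma^N(U')\leq\gamma^N(R_a^{-1}(B))=0$, and we conclude by inner regularity.
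\end{pf}

Since $\bbC^N$ is separable, the conclusion of the lemma extends to any union of open sets $U$ for which it holds.

\subsection{Transversal families}

The \emph{strata} of $T$ are the open faces of all dimensions if $T$ is a cube. Otherwise they are the set of inner points and the boundary. A family $f\in C^2(T)^N$ is \emph{transversal} if, whenever $f_{i_0}(t)=\cdots=f_{i_k}(t)$ for distinct labels at a point $t$ of a stratum $S$, the differentials at $t$ of the functions $(f_{i_j}-f_{i_0})|_S$, $1\leq j\leq k$, are linearly independent. By compactness of $T$, transversal families form an open subset of $C^2(T)^N$, hence a Borel subset of $\bbC^N$. The second claim below is a version of Bulinskaya's lemma, see \cite{AW}.

\begin{lemma}\label{lem:trans}
Under (A1) and (A2), every non-empty open subset of $C^2(T)^N$ has positive $\gamma^N$-measure, and $\gamma^N$-almost every family is transversal.
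\end{lemma}

\begin{pf}{Lemma \ref{lem:trans}}
The support of $\gamma$ in the separable space $C^2(T)$ is non-empty and invariant under translation by the dense subspace $C^\infty(T)$. This gives the first claim.

Fix labels $i_0,\ldots,i_k$ with $k\geq1$, and a closed coordinate ball in a stratum of dimension $m\geq0$. On this ball, let $F=(f_{i_j}-f_{i_0})_{1\leq j\leq k}$. Call $(c,L)\in\bbR^k\times\bbR^{k\times m}$ bad if, at some point $x$ of the ball,
\[
F(x)+c+Lx=0\quad\text{and the rows of }J=DF(x)+L\text{ are dependent}.
\]
The pair $(c,L)$ is then a $C^1$ function of $(x,J)$. A matrix in which a given row is a combination of the others is described polynomially by $(k-1)(m+1)$ parameters. So the bad pairs lie in finitely many $C^1$ images of sets of dimension $m+(k-1)(m+1)=k(m+1)-1$, and they form a Lebesgue null set.

By Fubini's theorem, some fixed $(c,L)$ is almost surely not bad. Adding $c+Lx$ to $F$ amounts to translating $f$ by a smooth family, so by (A2) the pair $(0,0)$ is almost surely not bad. Countably many balls cover the strata.
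\end{pf}

We shall use the following local description of $g=\theta_r(f)$ for transversal $f$. Let $t$ belong to a stratum of dimension $m$. Let $i_0,\ldots,i_k$ be the labels with $f_i(t)=g(t)$, and let $q$ be the number of labels with $f_i(t)>g(t)$. Then $k\leq m$. By the inverse function theorem, there are coordinates centred at $t$ in which $T$ is $\bbR^m\times[0,\infty)^{d-m}$ and $f_{i_j}-f_{i_0}=x_j$ for $1\leq j\leq k$. In a small box around $t$, no other label attains $g$, and
\begin{equation}\label{eq:local}
g=f_{i_0}+\text{the $(r-q)$-th largest of }0,x_1,\ldots,x_k.
\end{equation}

\section{Maxima of independent random fields}

\subsection{The maximum at a fixed time}

Let $g$ be the maximum of a transversal family. Consider the largest open set on which $g$ is $C^1$. The closures of its connected components are the \emph{cells} of $g$. The \emph{cell graph} has one vertex for each cell, and two distinct cells are adjacent when they intersect. We denote its chromatic number by $\chi(g)$. These objects depend on $g$ only. By Lemmas \ref{lem:mix} and \ref{lem:trans}, they are almost surely defined for $g=\log M$, and we write $\chi(M)$ for $\chi(\log M)$.

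\begin{theo}\label{theo:max}
Assume (A1)--(A4) and let $n\geq1$.
\begin{enumerate}[i)]
\item The law of $M_n$ is equivalent to the law of $M$ conditioned on $\chi(M)\leq n$. In particular, the singular part of the law of $M$ with respect to that of $M_n$ is its restriction to $\{\chi>n\}$.
\item $\bbP[\chi(M)>n]>0$ if and only if $n<\chi(T)$.
\end{enumerate}
Consequently, $M_n\sim M$ if and only if $n\geq\chi(T)$.
\end{theo}

The values of $\chi(T)$ are known. It equals $2$ for an interval and $3$ for a circle. It is infinite for $d\geq3$, since every finite graph can then be drawn in $T$. It equals $4$ for planar domains and for the sphere, by the four colour theorem of Appel and Haken \cite{AH}. For any other closed surface, with Euler characteristic $e$, the map colour theorem \cite{Rin} gives
\[
\chi(T)=\Big\lfloor\frac{7+\sqrt{49-24e}}{2}\Big\rfloor,
\]
except for the Klein bottle, where $\chi(T)=6$. On the two-dimensional torus, for example, the threshold is seven fields.

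We prove the theorem with three lemmas. For $f\in\bbC^N$, set $C_i(f)=\{t\in T;\ f_i(t)=\theta_1(f)(t)\}$. Given patches with a proper labelling $a$, let
\[
U_a=\Big\{f\in\bbC^N;\ C_i(f)\subset\bigcup_{a(\alpha)=i}\operatorname{int}K_\alpha\ \text{ for all }i\Big\}.
\]
This set is open, since it is defined by strict inequalities $f_i<\theta_1(f)$ on compact sets. Let $\cU_{N,n}$ be the union of the sets $U_a$ over all properly labelled systems of patches that also admit a proper labelling with values in $\{1,\ldots,n\}$. The first lemma requires no smoothness.

\begin{lemma}\label{lem:recolour}
Under (A2) and (A3), $\mu_n^1(A)=0$ implies $\gamma^N(\cU_{N,n}\cap\theta_1^{-1}(A))=0$.
\end{lemma}

\begin{lemma}\label{lem:cells}
Let $f\in C^2(T)^N$ be transversal and $g=\theta_1(f)$. The cells of $g$ are the connected components of the sets $C_i(f)$, and they are finite in number. Moreover, $\chi(g)\leq\min(N,\chi(T))$, and $\chi(g)\leq n$ if and only if $f\in\cU_{N,n}$.
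\end{lemma}

\begin{lemma}\label{lem:draw}
If $n<\chi(T)$, there is a non-empty open subset of $C^2(T)^{n+1}$ in which every transversal family $f$ satisfies $\chi(\theta_1(f))=n+1$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:recolour}}
Let $a$ and $b$ be proper labellings of the same patches, with $N$ and $n$ labels. We apply Lemma \ref{lem:exchange} with $U=U_a$, $V=U_b$ and $r=s=1$. For $f\in U_a$,
\begin{equation}\label{eq:patch}
\theta_1(f)(t)=\max\{f_{a(\alpha)}(t);\ K_\alpha\ni t\},
\end{equation}
and the same formula holds on $U_b$ with $b$ in place of $a$. This gives condition ii).

For condition i), let $f\in U_a$ and $g=\theta_1(f)$. For $j\leq n$, let $L_j$ be the disjoint union of the patches with $b(\alpha)=j$. Define $v_j=g-f_{a(\alpha)}$ on each of these patches, and extend $v_j$ to a non-negative continuous function on $T$ by Tietze's theorem. Put
\[
h_j=g-v_j-\operatorname{dist}(\cdot,L_j),
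\]
or $h_j=g-1$ if $L_j$ is empty. Then $R_bh=R_af$, and $\theta_1(h)=g$ by \eqref{eq:patch}. If $h_j(t)=g(t)$, then $t\in K_\alpha\cap C_{a(\alpha)}(f)$ for some $\alpha$ with $b(\alpha)=j$. Since $f\in U_a$ and $a$ is proper, $t\in\operatorname{int}K_\alpha$. Hence $h\in U_b$.
\end{pf}

\begin{pf}{Lemma \ref{lem:cells}}
Let $O_i$ be the open set where $f_i>f_j$ for all $j\neq i$. By \eqref{eq:local}, $g$ is $C^1$ near $t$ exactly when $t$ lies in one of the $O_i$. In the box around any point of $C_i(f)$, the set $O_i$ is non-empty, convex and dense in $C_i(f)$. So the closures of the components of $O_i$ are pairwise disjoint, cover $C_i(f)$, and are finite in number by compactness. This proves the first claim. Cells with the same label are disjoint, so $\chi(g)\leq N$.

The bound $\chi(g)\leq\chi(T)$ is trivial for $d\geq3$. For $d=1$, the cells are consecutive arcs, and the graph is a path or, on the circle, possibly a cycle. Let $d=2$. If two cells meet, then by \eqref{eq:local} they share an inner point near which they are the two sides of a $C^1$ curve. Choose such a point for each adjacent pair. The sets of inner points of the components of the $O_i$ are open, connected and disjoint. In each of them, choose a centre and join it to the chosen points of its cell by arcs that meet only at the centre. This draws the cell graph in $T$, so $\chi(g)\leq\chi(T)$.

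Suppose that $\chi(g)\leq n$. Take as patches the closed $\varepsilon$-neighbourhoods of the cells, with $\varepsilon$ so small that disjoint cells have disjoint patches. The labels of the cells and a colouring with $n$ colours are both proper labellings, so $f\in\cU_{N,n}$. Conversely, let $f\in U_a$ and let $b$ be a proper labelling with $n$ labels. Each cell is connected, so it lies in a single patch with its own label. Adjacent cells lie in distinct intersecting patches. Hence $b$ colours the cell graph.
\end{pf}

\begin{pf}{Lemma \ref{lem:draw}}
Deleting a vertex lowers the chromatic number by at most one, so some graph $H$ with chromatic number $n+1$ can be drawn in $T$. We may take its edges to be smooth arcs of inner points (see \cite{MT} for surfaces). Fix a colouring $c$ of $H$ by $1,\ldots,n+1$. Let $\psi:[0,1]\to[0,1]$ be smooth and non-increasing, equal to $1$ near $0$, to $0$ near $1$, and to $1-x$ on $[1/3,2/3]$. Parametrize each edge $vw$ by $x\in[0,1]$, from $v$ to $w$, and set on this edge
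\[
f^0_{c(v)}=\psi(x),\qquad f^0_{c(w)}=1-\psi(x),\qquad f^0_i=0\ \text{ for the other labels}.
\]
These functions are constant near the vertices, so they extend smoothly to $T$.

Let $f$ be close enough to $f^0$ in $C^2$. On the first third of the edge $vw$, the maximum is $f_{c(v)}$, and on the last third it is $f_{c(w)}$. On the middle third, these two functions exceed the others and their difference is strictly monotone. So the edge is the union of an arc in $C_{c(v)}(f)$ starting at $v$ and an arc in $C_{c(w)}(f)$ ending at $w$. If $f$ is transversal, the cells containing $v$ and $w$ are therefore adjacent. Any colouring of the cell graph then gives a colouring of $H$, so $\chi(\theta_1(f))\geq n+1$. Lemma \ref{lem:cells} gives equality.
\end{pf}

\begin{pf}{Theorem \ref{theo:max}}
By Lemma \ref{lem:cells}, the set $\{\chi\leq n\}$ is the union over $N$ of the images under $\theta_1$ of the transversal families in $\cU_{N,n}$. It is analytic, hence universally measurable. By Lemmas \ref{lem:trans} and \ref{lem:cells}, it carries $\mu_n^1$. By Lemmas \ref{lem:trans}, \ref{lem:recolour} and \ref{lem:cells}, the restriction of every $\mu_N^1$ to this set is absolutely continuous with respect to $\mu_n^1$. So the restriction of $\sum_N2^{-N}\mu_N^1$ to $\{\chi\leq n\}$ is equivalent to $\mu_n^1$, and Lemma \ref{lem:mix} gives i).

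If $n\geq\chi(T)$, then $\chi(M)\leq n$ almost surely by Lemma \ref{lem:cells}. If $n<\chi(T)$, then $\mu_{n+1}^1\{\chi=n+1\}>0$ by Lemmas \ref{lem:draw} and \ref{lem:trans}. With Lemma \ref{lem:mix}, this gives ii).
\end{pf}

\subsection{The partial maxima}

Let $\sum_i\delta_{(Y_i,\tau_i)}$ be a Poisson process with intensity $\nu\otimes du$, where $u\geq0$. The partial maxima process and the superextremal process of \cite{DE11} are
\[
\tilde M_n(u,t)=\max_{i\leq[nu]}X_{in}(t),\qquad\tilde M(u,t)=\sup_{\tau_i\leq u}Y_i(t).
\]
Here $[\,\cdot\,]$ is the integer part and an empty maximum is $0$.

\begin{theo}\label{theo:time}
Assume (A1)--(A4) and let $0=u_0<u_1<\cdots<u_k$. Then
\[
(\tilde M_n(u_j,\cdot))_{1\leq j\leq k}\sim(\tilde M(u_j,\cdot))_{1\leq j\leq k}
\]
if and only if $[nu_j]-[nu_{j-1}]\geq\chi(T)$ for all $j$.
\end{theo}

\begin{pf}{Theorem \ref{theo:time}}
Both vectors are the running maxima of $k$ independent block maxima. The $j$-th block consists of $n_j=[nu_j]-[nu_{j-1}]$ copies of $X_n$ in one case, and of a Poisson process with intensity $(u_j-u_{j-1})\nu$ in the other. If all $n_j\geq\chi(T)$, the corresponding block maxima have equivalent laws by Theorem \ref{theo:max}, and so do the vectors.

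Suppose that $n_j<\chi(T)$. Consider the event that the field at time $u_j$ is everywhere strictly larger than the field at time $u_{j-1}$, and has chromatic number greater than $n_j$. On this event the field at time $u_j$ is the $j$-th block maximum, so the event is null for $\tilde M_n$. For $\tilde M$, Theorem \ref{theo:max} provides $\varepsilon>0$ such that, with positive probability, the block maximum exceeds $\varepsilon$ everywhere and has chromatic number greater than $n_j$. Independently, $\|\tilde M(u_{j-1},\cdot)\|\leq\varepsilon$ with probability $\exp(-u_{j-1}\nu\{\|y\|>\varepsilon\})>0$. So the event has positive probability for $\tilde M$.
\end{pf}

\section{Order statistics of higher rank}

We now compare different ranks, and compare $M_n^r$ with its limit when $r\geq2$.

\begin{theo}\label{theo:rank}
Assume (A1)--(A4) and let $r\geq1$.
\begin{enumerate}[i)]
\item $M^r\ll M^{r+1}$.
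\item $M^r\sim M^{r+1}$ if and only if $d=1$ and $r\geq\chi(T)$.
\item Let $r\geq2$. If $d=1$, then $M_n^r\sim M^r$ for all $n\geq r+3$. If $d\geq2$, there is no $n\geq r$ with $M_n^r\sim M^r$.
\end{enumerate}
\end{theo}

The negative statements come from the first two lemmas below, and the positive ones from the last two.

\subsection{Paths that require a high rank}

Part ii) of the next lemma is familiar for levels in arrangements of lines and planes, see Agarwal \emph{et al.} \cite{AACS}.

\begin{lemma}\label{lem:rigid}
Let $f$ and $h$ be transversal families with $\theta_s(f)=\theta_r(h)=g$.
\begin{enumerate}[i)]
\item If $f_i=g$ on a non-empty connected set $\Lambda$, there is a unique label $j=j(i,\Lambda)$ such that $h_j=f_i$ and $dh_j=df_i$ at every point of $\Lambda$. If $(i',\Lambda')$ is another such pair, with $i'\neq i$ and $\Lambda\cap\Lambda'\neq\emptyset$, then $j(i,\Lambda)\neq j(i',\Lambda')$.
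\item Let $\Sigma$ be a connected open set on which $g$ is the minimum of finitely many $C^1$ functions. Then $\{j;\ h_j(t)\geq g(t)\}$ has exactly $r$ elements and does not depend on $t\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cross}
Let $D$ be a closed disc in $\bbR^2$ and $s\geq2$. There is a non-empty open set $\mathcal O_s\subset C^2(D)^{s+1}$ with the following property. If $f\in\mathcal O_s$ and $h$ are transversal families on $D$ and $\theta_s(f)=\theta_r(h)$, then $r\geq s$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:rigid}}
i) Let $f_i(t)=g(t)$. By \eqref{eq:local}, every neighbourhood of $t$ contains a non-empty open set on which $g=f_i$. The finitely many closed sets $\{h_j=g\}$ cover this open set, so $f_i$ equals some $h_j$ on a smaller one. One label $j$ occurs along a sequence of such sets tending to $t$. By continuity, $h_j(t)=f_i(t)$ and $dh_j(t)=df_i(t)$. This label is unique because $h$ is transversal. So the closed sets $\{h_j=f_i,\ dh_j=df_i\}$ partition $\Lambda$, and one of them contains $\Lambda$ by connectedness. At a point of $\Lambda\cap\Lambda'$, transversality gives $df_i\neq df_{i'}$, which proves the second claim.

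ii) At least $r$ labels satisfy $h_j(t)\geq g(t)$. Suppose that there are more at some $t\in\Sigma$. By \eqref{eq:local} applied to $h$, there is an inner point $t'\in\Sigma$ at which exactly two functions $h_j,h_{j'}$ equal $g$, and they occupy the ranks $r$ and $r+1$. Near $t'$ we have $g=\max(h_j,h_{j'})$. By assumption, there is also a $C^1$ function $\varphi\geq g$ on $\Sigma$ with $\varphi(t')=g(t')$. Then $dh_j(t')=d\varphi(t')=dh_{j'}(t')$, contradicting transversality. So the set has exactly $r$ elements everywhere on $\Sigma$. The strict inequalities $h_j<g$ persist locally, so the set is locally constant, hence constant.
\end{pf}

\begin{pf}{Lemma \ref{lem:cross}}
We take $s$ functions with valleys along lines that cross pairwise, and one further function that rises at the crossings.

Choose $s$ lines $\ell_1,\ldots,\ell_s$, no three concurrent, such that $\ell_i$ and $\ell_j$ cross at an inner point $p_{ij}$ of $D$. Let $f_i^0=\operatorname{dist}(\cdot,\ell_i)^2$. Let $B_{ij}$ be the closed disc of centre $p_{ij}$ and radius $\delta$. We take $\delta$ so small that these discs are disjoint, avoid the boundary of $D$, and satisfy $f_k^0>\max(f_i^0,f_j^0)$ on $B_{ij}$ for $k\neq i,j$. Let $z^0$ be a smooth function equal to $\delta^2/4-|t-p_{ij}|^2$ on each $B_{ij}$ and negative elsewhere. The set $\Sigma=D\setminus\bigcup B_{ij}$ is open in $D$ and connected.

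Let $\mathcal O_s$ be the set of families $f=(f_1,\ldots,f_s,z)$ such that, for all $i\neq j$:
\begin{itemize}
\item[(a)] $z<f_i$ on the closure of $\Sigma$;
\item[(b)] $f_k>\max(f_i,f_j)$ on $B_{ij}$ for $k\neq i,j$;
\item[(c)] $z-f_i$ is positive for $|t-p_{ij}|\leq\delta/4$, and has negative radial derivative for $\delta/4\leq|t-p_{ij}|\leq\delta$;
\item[(d)] $f_i<f_j$ at the points $t\in\ell_i\cap D$ with $|t-p_{ij}|\geq\delta/4$.
\end{itemize}
These are strict inequalities on compact sets, and they hold for $(f_1^0,\ldots,f_s^0,z^0)$. So $\mathcal O_s$ is open and non-empty.

Let $f\in\mathcal O_s$. The function $g=\theta_s(f)$ is the second smallest of the $s+1$ components. By (a), $g=\min_{i\leq s}f_i$ on $\Sigma$. By (b), $g$ is the median of $f_i$, $f_j$ and $z$ on $B_{ij}$. By (a) and (c), the set
\[
E_{ij}=\{t\in B_{ij};\ z(t)=f_i(t)\}
\]
is a closed curve that meets each radius of $B_{ij}$ exactly once, at distance greater than $\delta/4$ from the centre. On $E_{ij}$, two of the three functions equal $f_i$, so $g=f_i$.

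The line $\ell_i$ meets only the discs $B_{ij}$, $j\neq i$. On the part of $\ell_i\cap D$ outside the curves $E_{ij}$, we have $z<f_i<f_j$ for all $j\neq i$, so again $g=f_i$. The union $\Lambda_i$ of this part with the curves $E_{ij}$, $j\neq i$, is thus a connected set on which $g=f_i$, and it meets $\Sigma$.

By (d), $f_i-f_j$ is negative on $E_{ij}\cap\ell_i$ and positive on $E_{ij}\cap\ell_j$. It therefore vanishes at some point of $E_{ij}$, and this point also belongs to $E_{ji}$. Hence $\Lambda_1,\ldots,\Lambda_s$ intersect pairwise.

Now let $f$ and $h$ be as in the statement. By Lemma \ref{lem:rigid} i), the $s$ labels $j(i,\Lambda_i)$ are distinct. Each of the corresponding components of $h$ equals $g$ somewhere in $\Sigma$. By Lemma \ref{lem:rigid} ii), these labels belong to a set with $r$ elements.
\end{pf}

\subsection{Change of rank in dimension one}

Here $T$ is an interval or a circle. An $(N,s)$-\emph{state} is a pair $(A,c)$, where $A\subset\{1,\ldots,N\}$ has $s-1$ elements and $c\notin A$ is a further label. A \emph{concave move} exchanges $c$ with an element of $A$. A \emph{convex move} replaces $c$ by a label outside $A\cup\{c\}$. An $(N,s)$-\emph{itinerary} is a finite sequence of states linked by moves, required to be closed if $T$ is a circle. Its \emph{word} is the sequence of the types of its moves.

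Let $f\in C^2(T)^N$ be transversal and $g=\theta_s(f)$. By \eqref{eq:local}, more than one function equals $g$ only at finitely many inner points, called \emph{kinks}, and exactly two functions cross there. The kinks cut $T$ into arcs $I_\alpha$. On each arc, let $A_\alpha$ be the set of labels above $g$ and $a(\alpha)$ the label attaining $g$. The states $(A_\alpha,a(\alpha))$ form an itinerary. A move is concave when $g$ is locally the minimum of the two crossing functions, and convex when it is their maximum.

\begin{lemma}\label{lem:word}
Assume (A1)--(A3) and $d=1$. If the word of every $(N,s)$-itinerary is the word of an $(n,r)$-itinerary, then $\mu_N^s\ll\mu_n^r$.
\end{lemma}

\begin{lemma}\label{lem:comb}
Let $r\geq2$ and $n\geq r+3$. Suppose that $T$ is an interval, or that $r\geq3$, or that $r=s=2$. Then the word of every $(N,s)$-itinerary is the word of an $(n,r)$-itinerary.
\end{lemma}

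\begin{pf}{Lemma \ref{lem:word}}
Let $f^0$ be transversal, with itinerary $(A_\alpha,a(\alpha))$, and let $(B_\alpha,b(\alpha))$ be an $(n,r)$-itinerary with the same word. Surround the kink between $I_\alpha$ and $I_{\alpha+1}$ by a small closed arc $Q_\alpha$ of inner points, these arcs being disjoint. Let $P_\alpha$ be the closure of $I_\alpha\setminus\bigcup_\beta Q_\beta$. The patch $K_\alpha$ is the union of $P_\alpha$ with the adjoining arcs $Q_\beta$. Only consecutive patches meet, so $a$ and $b$ are proper labellings.

Let $U$ be the open set of $f\in\bbC^N$ such that:
\begin{itemize}
\item on $P_\alpha$, each $f_i$ with $i\neq a(\alpha)$ is strictly above $f_{a(\alpha)}$ if $i\in A_\alpha$, and strictly below it otherwise;
\item on $Q_\alpha$, each $f_i$ with $i\neq a(\alpha),a(\alpha+1)$ is strictly above both $f_{a(\alpha)}$ and $f_{a(\alpha+1)}$ if $i\in A_\alpha$, and strictly below both otherwise.
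\end{itemize}
If the $Q_\alpha$ are small enough, then $f^0\in U$. Define $V\subset\bbC^n$ in the same way from the second itinerary.

For $f\in U$, the function $\theta_s(f)$ equals $f_{a(\alpha)}$ on $P_\alpha$. On $Q_\alpha$ it is the minimum or the maximum of $f_{a(\alpha)}$ and $f_{a(\alpha+1)}$, according to the type of the move. The same description holds for $\theta_r$ on $V$. The words agree, so condition ii) of Lemma \ref{lem:exchange} holds.

For condition i), let $f\in U$ and set $h_{b(\alpha)}=f_{a(\alpha)}$ on $K_\alpha$. On each $Q_\alpha$, choose the other components of $h$ to be large positive or negative constants, as $V$ requires. On $P_\alpha$, a difference $h_j-h_{b(\alpha)}$ with $j\neq b(\alpha)$ is so far prescribed only at the endpoints shared with the arcs $Q_\beta$, and it has the required sign there. This is clear for the constants, since a move affects only the two labels involved. For $j=b(\alpha\pm1)$, it holds because $a(\alpha\pm1)\in A_\alpha$ and $b(\alpha\pm1)\in B_\alpha$ both mean that the move is concave. Extend each difference continuously to $P_\alpha$ with the required strict sign. Then $h\in V$ and $R_bh=R_af$.

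The sets $U$ cover the transversal families, so Lemmas \ref{lem:exchange} and \ref{lem:trans} give the result.
\end{pf}

\begin{pf}{Lemma \ref{lem:comb}}
Both types of move are possible from every $(n,r)$-state, which settles the case of the interval.

On the circle, we argue by induction on the length of the word, the empty word being trivial. Along consecutive concave moves of an $(n,r)$-itinerary, $c$ walks on the complete graph on the $r$ labels of $A\cup\{c\}$. Along consecutive convex moves, it walks on the complete graph on the $n-r+1\geq4$ labels outside $A$. A complete graph with at least three vertices has closed walks of every length $l\geq2$, and walks of every length $l\geq1$ between any two distinct vertices.

Suppose that the given itinerary contains $l\geq1$ consecutive moves of one type that restore the state. Then $l\geq2$, and $l$ is even if the moves are concave and $s=2$. Delete these moves, apply the induction hypothesis, and insert a closed walk of length $l$ and of the same type at the corresponding place. This gives the required itinerary.

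Otherwise, the cyclic word consists of $2m$ alternating blocks of concave and convex moves, with $m\geq1$. Each concave block changes $A$ and preserves $S=A\cup\{c\}$. Each convex block changes $S$ and preserves $A$. This excludes $m=1$. If $m=2$, two distinct sets $A,A'$ with $s-1$ elements would be contained in two distinct sets with $s$ elements. Both would equal $A\cup A'$, so $m\geq3$.

In an $(n,r)$-itinerary, a block of any length can be made to act as any single move of its type. The only exception concerns concave blocks when $r=s=2$, and these now have length one. So it is enough to realize the word in which $m$ concave and $m$ convex moves alternate. Write $m$ as a sum of terms equal to $3$, $4$ or $5$, and concatenate the corresponding strings $123$, $1234$ and $12345$. We obtain a cyclic sequence $x_1,\ldots,x_m$ in which any three consecutive terms are distinct. With $A_0=\{6,\ldots,r+3\}$, which is empty if $r=2$, the moves
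\[
(A_0\cup\{x_i\},x_{i+1})\ \to\ (A_0\cup\{x_{i+1}\},x_i)\ \to\ (A_0\cup\{x_{i+1}\},x_{i+2})
\]
are alternately concave and convex, and they form a closed itinerary.
\end{pf}

\begin{pf}{Theorem \ref{theo:rank}}
We use Lemma \ref{lem:mix} throughout. In particular, $M_n^r\ll M^r$ for $n\geq r$.

\emph{Proof of i).} By (A2), for every $f\in\bbC^N$ an independent copy of $Z$ lies above all the $f_i$ with positive probability. On this event, the $(r+1)$-th largest of the enlarged family is $\theta_r(f)$. Hence $\mu_N^r\ll\mu_{N+1}^{r+1}$ for all $N\geq r$, and i) follows.

\emph{Proof of ii) and iii) for $d=1$.} If $r\geq\chi(T)$, Lemmas \ref{lem:word} and \ref{lem:comb} give $\mu_N^{r+1}\ll\mu_{r+3}^r$ for all $N\geq r+1$, so $M^{r+1}\ll M^r$. With $s=r\geq2$, they give $\mu_N^r\ll\mu_n^r$ for all $N\geq r$ and $n\geq r+3$, which proves iii).

Let $r<\chi(T)$. By Lemmas \ref{lem:draw} and \ref{lem:trans}, there is a compact set $\mathcal K$ of transversal families $f$, with $\gamma^{r+1}(\mathcal K)>0$, such that $\chi(\theta_1(-f))=r+1$. For such $f$, put $g=\theta_{r+1}(f)=-\theta_1(-f)$. If $g=\theta_r(h)$ with $h$ transversal, then Lemma \ref{lem:rigid}, with $\Sigma=T$, colours the cells of $-g$ with $r$ colours, which is impossible. So the compact set $\theta_{r+1}(\mathcal K)$ is null for every $\mu_N^r$, while it has positive measure for $\mu_{r+1}^{r+1}$. Thus $M^{r+1}\not\ll M^r$.

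\emph{Proof of ii) and iii) for $d\geq2$.} Let $D$ be a two-dimensional closed disc smoothly embedded among the inner points of $T$. Absolute continuity passes to restrictions, so it is enough to disprove it on $D$. The restricted field $Z|_D$ satisfies (A1) and (A2), and from now on $\mu_N^r$ refers to this field. By Lemma \ref{lem:trans}, $\mathcal O_s$ contains a compact set $\mathcal K$ of transversal families with positive measure. Take $s=r+1$. By Lemma \ref{lem:cross}, the set $\theta_s(\mathcal K)$ is null for every $\mu_N^r$, while it has positive measure for $\mu_{r+2}^{r+1}$. Thus $M^{r+1}\not\ll M^r$.

Finally, let $n\geq r\geq2$ and $s=n+1$. The open set $-\mathcal O_s$ also contains a compact set $\mathcal K'$ of transversal families with positive measure. Suppose that $f\in\mathcal K'$ and $\theta_2(f)=\theta_r(h)$ for a transversal family $h$ of $n$ functions. Changing signs gives $\theta_s(-f)=\theta_{n-r+1}(-h)$, which contradicts Lemma \ref{lem:cross}. So $\theta_2(\mathcal K')$ is null for $\mu_n^r$ and has positive measure for $\mu_{s+1}^2$. Hence $M^2\not\ll M_n^r$. Since $M^2\ll M^r$ by i), we get $M^r\not\ll M_n^r$.
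\end{pf}

\section{The Gaussian case}

Let $\hat T$ be either $\bbR^d$, with $T$ a cube or a compact connected smooth domain in it, or a compact connected Riemannian manifold without boundary, with $T=\hat T$. A \emph{Mat\'ern field} of smoothness $\eta>0$ is a centred Gaussian field $Z$ on $\hat T$ whose covariance operator is a positive multiple of $(\kappa^2-\Delta)^{-\eta-d/2}$, with $\kappa>0$; see \cite{LRL}. We use the following standard facts. Its reproducing kernel Hilbert space $\cH$ is the Sobolev space $H^{\eta+d/2}(\hat T)$, with an equivalent norm. Its covariance $c(t,t')$ is smooth off the diagonal, and $t\mapsto c(t,t)$ is smooth. On a manifold, this holds because the covariance operator is pseudodifferential of order less than $-d$, see \cite{See}. For $\eta>2$, the field has a $C^2$ version.

Fix $t_0\in T$, and set $W=Z-Z(t_0)$ and $\Gamma(t,t')=\operatorname{Var}(Z(t)-Z(t'))$. The associated Brown--Resnick field is the field $M$ with exponent measure
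\begin{equation}\label{eq:nu}
\nu(A)=\int_0^\infty\bbP\big[we^{W-\Gamma(t_0,\cdot)/2}\in A\big]\,w^{-2}dw.
\end{equation}

\begin{theo}\label{theo:gauss}
Let $Z$ be a Mat\'ern field of smoothness $\eta>2$, restricted to $T$, and let $\nu$ be given by \eqref{eq:nu}. Let $X_n=\exp(Z+\zeta_n)$, where $\zeta_n$ is any real random variable independent of $Z$. Then (A1)--(A4) hold, so Theorems \ref{theo:max}, \ref{theo:time} and \ref{theo:rank} apply.
\end{theo}

This includes arrays that converge to $M$. Suppose that $Z$ has constant variance $\sigma^2$, and let $b_n$ be the usual normalizing constants for Gaussian maxima, so that $b_n^2/(2\log n)\to1$. For $b_n\geq\sigma$, put $Z_n=b_n^{-1}Z+(1-\sigma^2b_n^{-2})^{1/2}\xi$, with $\xi$ an independent standard normal variable. The field $Z_n$ has unit variance and correlation $1-\Gamma/(2b_n^2)$, so Theorem 6.1 of \cite{DE11} applies to $X_n=\exp(b_n(Z_n-b_n))$. This field has the form required above.

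The main point is (A3). We check it through canonical correlations, a method that goes back to Gelfand and Yaglom \cite{GY}. For the theorems of Cameron--Martin and Kakutani, see \cite{Bog}.

\begin{lemma}\label{lem:split}
A Mat\'ern field satisfies (A3).
\end{lemma}

\begin{pf}{Lemma \ref{lem:split}}
Identify $Z(t)$ with $c_t=c(t,\cdot)\in\cH$. Let $\cH_K$ be the closed span of $\{c_t,\ t\in K\}$ and $P_K$ the orthogonal projection onto it, and similarly for $L$. Choose smooth functions $\varphi,\psi$ on $\hat T$ with disjoint compact supports, equal to $1$ on $K$ and on $L$ respectively. Multiplication by $\varphi$ is a bounded operator $m_\varphi$ on $\cH$, and $m_\varphi^*c_t=\varphi(t)c_t$. So $m_\varphi^*$ is the identity on $\cH_K$ and vanishes on $\cH_L$, and symmetrically for $m_\psi^*$. It follows that
\[
\cH_K\cap\cH_L=\{0\}\qquad\text{and}\qquad P_KP_L=P_K\,m_\varphi m_\psi^*\,P_L.
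\]
The kernel $\langle m_\varphi m_\psi^*c_t,c_{t'}\rangle=\psi(t)\varphi(t')c(t,t')$ is smooth with compact support, so it belongs to $\cH\otimes\cH$. Hence $m_\varphi m_\psi^*$ is Hilbert--Schmidt, and so is $P_KP_L$. A compact operator attains its norm, and $\|P_KP_Lv\|=\|v\|$ forces $v\in\cH_K\cap\cH_L$. Therefore $\|P_KP_L\|<1$.

The singular value decomposition of $P_KP_L$ now gives orthonormal bases of $\cH_K$ and $\cH_L$ with the following property. Seen as Gaussian variables, their elements are independent, apart from disjoint pairs with correlations $\varrho_j\in(0,1)$ such that $\sum_j\varrho_j^2<\infty$. The squared Hellinger distance between such a pair and an independent pair is $O(\varrho_j^2)$. By Kakutani's theorem, the joint law of the two bases is equivalent to the product of their laws. Since $Z|_K$ and $Z|_L$ are measurable functions of the first and the second basis respectively, (A3) follows.
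\end{pf}

\begin{pf}{Theorem \ref{theo:gauss}}
Assumption (A1) holds because $\eta>2$, and (A3) is Lemma \ref{lem:split}. Every smooth function on $T$ is the restriction of an element of $\cH$, so (A2) follows from the Cameron--Martin theorem. Conditioning on $\zeta_n$ then gives $X_n\sim e^Z$.

In \eqref{eq:nu}, substitute $w=e^{x+Z(t_0)}$ under the expectation. For a Borel set $A\subset\bbC$, we get
\[
\nu\{y;\ \log y\in A\}=\int_\bbR e^{-x}\,\bbE\Big[e^{-Z(t_0)}\mathbf 1_A\big(Z+x-\tfrac12\Gamma(t_0,\cdot)\big)\Big]dx.
\]
The function $x-\frac12\Gamma(t_0,\cdot)$ is the sum of $c_{t_0}$ and a smooth function, so on $T$ it is a Cameron--Martin shift. Hence the integral vanishes if and only if $\gamma(A)=0$. Finally, $\nu$ is infinite, and
\[
\nu\{\|y\|>\varepsilon\}=\varepsilon^{-1}\bbE\big\|e^{W-\Gamma(t_0,\cdot)/2}\big\|
\]
is finite by Fernique's theorem. This proves (A4).
\end{pf}

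Since Lemma \ref{lem:recolour} does not use (A1), the sufficiency part of Theorem \ref{theo:max} also holds for the original process of \cite{BR}.

\begin{prop}\label{prop:BM}
Let $T=[0,1]$ and $Z=\xi+B$, with $B$ a standard Brownian motion and $\xi$ an independent standard normal variable. Let $\nu$ be given by \eqref{eq:nu} with $t_0=0$, and let $X_n=\exp(Z+\zeta_n)$ with $\zeta_n$ a real random variable independent of $Z$. Then $M_n\sim M$ for every $n\geq2$.
\end{prop}

\begin{pf}{Proposition \ref{prop:BM}}
The Cameron--Martin space is $H^1([0,1])$ and $\Gamma(0,t)=t$, so (A2) and (A4) follow as above. For (A3), enlarge $K$ and $L$ to disjoint finite unions of disjoint closed intervals. The increment processes of $Z$ on these intervals are independent Brownian motions. Given them, the values of $Z$ at the left endpoints have a positive density. So both measures in (A3) are equivalent to the same product of Lebesgue and Wiener measures.

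Planar Brownian motion does not hit points, so for $\gamma^N$-almost every $f$ no three of the compact sets $C_i(f)$ have a common point. The same is then true of their closed $\varepsilon$-neighbourhoods for small $\varepsilon$. Take as patches the components of these neighbourhoods. They are finitely many intervals, and no point lies in three of them. Colouring them greedily in the order of their left endpoints gives a proper labelling with two labels. Hence $\gamma^N(\cU_{N,n})=1$ for all $N$ and all $n\geq2$, and Lemmas \ref{lem:recolour} and \ref{lem:mix} complete the proof.
\end{pf}

\begin{thebibliography}{99}

\bibitem{AACS} P.~K. Agarwal, B.~Aronov, T.~M. Chan and M.~Sharir. On levels in arrangements of lines, segments, planes, and triangles. \emph{Discrete Comput. Geom.}, 19:315--331, 1998.

\bibitem{AH} K.~Appel and W.~Haken. \emph{Every Planar Map is Four Colorable}. Contemporary Mathematics 98, American Mathematical Society, 1989.

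\bibitem{AW} J.-M. Aza\"{\i}s and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{BR} B.~M. Brown and S.~I. Resnick. Extreme values of independent stochastic processes. \emph{J. Appl. Probab.}, 14:732--739, 1977.

\bibitem{dH} L.~de~Haan. A spectral representation for max-stable processes. \emph{Ann. Probab.}, 12:1194--1204, 1984.

\bibitem{DE11} C.~Dombry and F.~Eyi-Minko. Extremes of independent stochastic processes: a point process approach. arXiv:1109.6209, 2011.

\bibitem{DE13} C.~Dombry and F.~Eyi-Minko. Regular conditional distributions of continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.}, 18, 2013. arXiv:1109.6492.

\bibitem{DK} C.~Dombry and Z.~Kabluchko. Random tessellations associated with max-stable random fields. \emph{Bernoulli}, 24:30--52, 2018. arXiv:1410.2584.

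\bibitem{FPR} M.~Falk, S.~A. Padoan and S.~Rizzelli. Strong convergence of multivariate maxima. \emph{J. Appl. Probab.}, 57:314--331, 2020. arXiv:1903.10596.

\bibitem{GY} I.~M. Gelfand and A.~M. Yaglom. Calculation of the amount of information about a random function contained in another such function. \emph{Amer. Math. Soc. Transl. (2)}, 12:199--246, 1959.

\bibitem{GHV} E.~Gin\'e, M.~G. Hahn and P.~Vatan. Max-infinitely divisible and max-stable sample continuous processes. \emph{Probab. Theory Related Fields}, 87:139--165, 1990.

\bibitem{K} Z.~Kabluchko. Extremes of independent Gaussian processes. \emph{Extremes}, 14:285--310, 2011.

\bibitem{KSH} Z.~Kabluchko, M.~Schlather and L.~de~Haan. Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.}, 37:2042--2065, 2009.

\bibitem{LRL} F.~Lindgren, H.~Rue and J.~Lindstr\"om. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. Ser. B}, 73:423--498, 2011.

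\bibitem{MT} B.~Mohar and C.~Thomassen. \emph{Graphs on Surfaces}. Johns Hopkins University Press, 2001.

\bibitem{Rin} G.~Ringel. \emph{Map Color Theorem}. Springer, 1974.

\bibitem{Rob} C.~Y. Robert. Power variations for a class of Brown--Resnick processes. \emph{Extremes}, 23:215--244, 2020. arXiv:1802.09226.

\bibitem{See} R.~T. Seeley. Complex powers of an elliptic operator. In \emph{Singular Integrals}, Proc. Sympos. Pure Math. 10, pages 288--307. American Mathematical Society, 1967.

\bibitem{VC} L.~A. Vese and T.~F. Chan. A multiphase level set framework for image segmentation using the Mumford and Shah model. \emph{Int. J. Comput. Vis.}, 50:271--293, 2002.

\end{thebibliography}

\end{document}
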